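\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Quantum Annealing Is Exponentially Slow in the Locked Problems of Large Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zdeborov\'a and Krzakala conjectured that quantum annealing needs exponential time on the hard locked constraint satisfaction problems. We prove this on the random and planted regular ensembles, for every variable degree at least three and all locked constraints whose arity $K$ exceeds an absolute constant. The bound concerns the Schr\"odinger dynamics with any monotone schedule, adiabatic or not. On satisfiable instances we also establish the predicted first order transition and an exponentially small gap. For planted $R$-in-$K$ SAT above the satisfiability threshold, with $K\ge K_0(\epsilon)$, annealing needs time at least $2^{(1/2-\epsilon)N}$, essentially that of unstructured quantum search.
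\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{QUANTUM ANNEALING IN THE LOCKED PROBLEMS}{QUANTUM ANNEALING IN THE LOCKED PROBLEMS}

\bigskip

Quantum annealing \cite{KN,Farhi01} attacks a constraint satisfaction problem (CSP) by treating its $N$ variables as quantum spins. The energy is the number of violated constraints. The spins start in a strong transverse field, which is gradually switched off, and are then measured. How long this must take on natural random instances has been debated since the method was proposed. Most of the evidence comes from simulations and from the cavity method.

The locked problems \cite{ZM} are a standard test in this debate. A constraint is locked if changing one variable always turns a satisfying assignment into a violating one. Zdeborov\'a and Krzakala \cite{ZK} argued that planting in these problems cheaply produces instances with a unique satisfying assignment. They located a classically hard range $l_d<\overline l<l_l$ of the average degree, which contains the satisfiability threshold $l_s$. Their paper ends with the conjecture that quantum annealing is exponential in this range, because of a first order transition in the transverse field.

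Two difficulties stand in the way of a proof. First, the quantum phase diagram is not known rigorously, and it may contain a glass phase. Second, the phase diagram does not determine the running time. A first order transition can have a polynomial gap \cite{Laumann}, and a fast schedule can succeed in spite of an exponentially small gap \cite{Somma}.

We avoid both difficulties by using the locked property directly. Each constraint of a variable is violated either before or after that variable is flipped. On a random graph this makes the transverse field nearly ineffective on \emph{all} superpositions of low energy configurations. An isolated system can change its energy only through the work done on it, and we show that this work is too small to bring it to a solution.

Sec.~\ref{sec:sum} summarizes the results and Sec.~\ref{sec:def} gives the definitions. The estimate on low energy configurations is proved in Sec.~\ref{sec:low}. We deduce the running time in Sec.~\ref{sec:time} and the phase transition in Sec.~\ref{sec:gap}. Sec.~\ref{sec:sin} treats $R$-in-$K$ SAT, and Sec.~\ref{sec:con} lists open problems.

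\section{Main results and related works}
\label{sec:sum}

All our results assume that the arity $K$ is at least a constant $K_0$, which we do not compute. They do not settle the conjecture for small problems such as $2$-in-$4$ SAT. The system is isolated and the schedule is monotone. For regular graphs of variable degree $L\ge3$, random or planted, the following hold with high probability.

\begin{itemize}
\item[(i)] {\bf Exponential time for every monotone schedule:} There are absolute constants $c,u_0>0$ such that, for any locked constraints, an annealing of duration at most $e^{cN/K^2}$ leaves more than a fraction $u_0$ of the constraints violated, except with probability $e^{-cN/K^2}$ (Theorem~\ref{thm:time}). The schedule may depend on the instance. On regular graphs $2<l_d<3$ \cite{ZK}, so this covers the whole hard region, and also the region above $l_l$.

\item[(ii)] {\bf First order transition:} On satisfiable instances the fraction of violated constraints in the ground state jumps within an exponentially narrow range of the field. The gap there is exponentially small (Theorem~\ref{thm:gap}).

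\item[(iii)] {\bf Other drivers do not help:} The bounds on the time and on the gap extend to the off-diagonal drivers of bounded range in Def.~\ref{def:driver}, with constants depending on the range. These drivers may be non-stoquastic, may depend on the instance, and may change along the path.

\item[(iv)] {\bf No gain over unstructured search:} For planted $R$-in-$K$ SAT with $L\ge l_s$ and $K\ge K_0(\epsilon)$, transverse field annealing needs time $2^{(1/2-\epsilon)N}$ to find a solution (Theorem~\ref{thm:grover}). Grover's search, which ignores all structure, has exponent $1/2$, as does its adiabatic version \cite{RC}.

\item[(v)] {\bf Almost no gain over a random guess:} On the same instances, transverse field annealing for time $e^{cN}$, with $c=c(\epsilon,K)$, satisfies less than a fraction $\epsilon$ of the constraints. For XORSAT on random regular graphs with $K,L\ge K_0(\epsilon)$ it satisfies less than a fraction $1/2+\epsilon$, even if the system is solvable (Theorem~\ref{thm:guess}).
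\end{itemize}

Points (i)--(iii) also hold for truncated Poisson degrees whose mean exceeds a constant, with $N/\log N$ in place of $N$ in the exponents. For $K/2$-in-$K$ SAT and for parity checks the value of $l_d$ given in \cite{ZK} diverges with $K$, so this again includes all $\overline l>l_d$.

\begin{table}[!ht]
\caption{Time to find a solution in the planted regular ensemble of large arity. The first row is the prediction of \cite{ZK}. The other two are the lower bounds proved here.}
\begin{center}\small
\begin{tabular}{|l||c|c|c|}\hline
 & $3\le L<l_s$ & $l_s<L<l_l$ & $l_l<L$\\ \hline\hline
belief propagation & hard & hard & easy\\ \hline
annealing, any locked problem & $e^{cN/K^2}$ & $e^{cN/K^2}$ & $e^{cN/K^2}$\\ \hline
annealing, $R$-in-$K$ SAT & $e^{cN/K^2}$ & $2^{(1/2-\epsilon)N}$ & $2^{(1/2-\epsilon)N}$\\ \hline
\end{tabular}
\end{center}
\end{table}

The closest earlier works are numerical or use the cavity method. First order transitions were found for XORSAT \cite{JKSZ,Farhi12} and for exact cover \cite{YKS}. Hen and Young \cite{HY} observed exponentially closing gaps in locked $1$-in-$3$ and $2$-in-$4$ SAT. A review is given in \cite{Review}. Rigorous exponential bounds are known for specially constructed costs \cite{vDMV,Reichardt}, and for costs without local structure \cite{FGGN}, including the random energy model \cite{AW}. The gap $2^{-N/2}$ in that model was predicted in \cite{JKKM}. On sparse random graphs, locality arguments exclude evolutions of small logarithmic depth \cite{FGG}. We know of no earlier proof of an exponential annealing time for a random locked problem.

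Several ingredients come from elsewhere. The monotonicity of the mean energy along a monotone schedule was used by Callison et al.\ \cite{Callison}. Trapping in a metastable state during annealing was analyzed for fully connected ferromagnets by Bapst and Semerjian \cite{BS}. Yin and Lucas \cite{YL} proved localization near the words of expander codes under a weak static perturbation, see also \cite{RPBK}. We use the commutator estimate of \cite{AKL} and exponential weights in the manner of Combes and Thomas \cite{CT}. Our main additions are Theorem~\ref{thm:low}, which bounds the field on the whole low energy set, and Lemma~\ref{lem:trap}, which controls a changing Hamiltonian for an exponential time.

\section{Definitions and notations}
\label{sec:def}

An instance has $N$ binary variables and $M$ constraints, each on $K$ variables. Variable $i$ belongs to $l_i\ge2$ constraints. The mean degree is $\overline l=KM/N$ and the largest is $l_{\max}$. We write $u(x)$ for the fraction of constraints violated by $x\in\{0,1\}^N$, and $H(p)=-p\log p-(1-p)\log(1-p)$.

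\begin{definition}
A constraint is {\em locked} if any two of its satisfying assignments differ in at least two variables.
\end{definition}

The graph is generated as follows. Variable $i$ has $l_i$ legs and each constraint has $K$ legs. The variables are divided into two classes, one of which may be empty. The legs of the constraints are divided likewise, so that each class has equally many legs on the two sides. Within each class the legs are matched uniformly at random, and we condition on having no double edge. A single class gives the random ensemble. The planted ensemble of \cite{ZK} is obtained when the classes are the planted values. We take $K$ fixed and $N\to\infty$, and we assume throughout that
\begin{equation}
l_{\max}=O(\log N),\qquad \frac{\overline l}{N}\sum_i\frac1{l_i}\le2,\qquad
\mathbb P(\text{no double edge})=e^{-o(N)}. \label{eq:deg}
\end{equation}
These conditions hold for regular degrees, and with high probability (w.h.p.) for truncated Poisson degrees. For the last one see \cite{Janson}. For the second, let $P_j$ be the probability that the Poisson variable is at least $j$. Since $1/l\le 3/(2l+2)$, the limit of the left side is at most $3P_1P_3/(2P_2^2)$, which is at most $3/2$ by log-concavity.

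Every bad event below has exponentially small probability, so the conditioning on double edges can be ignored. We also use the following simplification. Mark the legs on one side with zeros and ones. The marks received by the other side are distributed as independent bits, with the frequency of their class, conditioned on the two totals. This condition has probability at least $(KM+1)^{-2}$. At the price of a polynomial factor we may therefore compute in the \emph{independent model}, where the condition is dropped.

We now describe the algorithm. Let $U$ be the diagonal operator with entries $u(x)$, and let $X=N^{-1}\sum_i\sigma^x_i$. The Hamiltonian is $Nh(s)$, where
\begin{equation}
h(s)=sU+(1-s)V(s),\qquad 0\le s\le1 .
\end{equation}
The usual transverse field is $V(s)=-X$. We allow more general choices.

\begin{definition}
A {\em flip} with {\em pivot} $i$ is a set $F\ni i$ of variables such that either $l_i=2$, or at least $p_i=\max(3,\lceil l_i/2\rceil)$ constraints of $i$ contain no other variable of $F$.
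\end{definition}

A single variable is a flip, and so is a nonempty set of variables no two of which share a constraint. If all degrees are at least four, any nonempty set that spans no cycle of the factor graph is a flip, since one of its variables shares at most one constraint with the rest.

\begin{definition}
\label{def:driver}
A {\em driver of range} $J$ is a family $V(s)=N^{-1}\sum_jV_j(s)$ with the following properties. Each $V_j(s)$ is Hermitian and continuously differentiable, with $\|V_j\|,\|V_j'\|\le1$. It acts on a fixed set of at most $J$ spins, and each spin lies in at most $J$ of these sets. It maps every $|x\ra$ to a multiple of $|x\oplus F_j\ra$, for a fixed flip $F_j$. Finally, the lowest eigenvalue of $V(0)$ is at most $-1$.
\end{definition}

The transverse field has range one. In general $\|V\|,\|V'\|\le J$, and the entries of $V$ and $V'$ are bounded in modulus by those of
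\[
Y=\frac1N\sum_j\prod_{i\in F_j}\sigma^x_i .
\]
For the transverse field $Y=X$. For a set $S$ of configurations, $\Pi_S$ is the projector on $S$ and $\|Y\|_S=\|\Pi_SY\Pi_S\|$. We often use that a matrix whose entries are bounded in modulus by those of a nonnegative matrix has no larger norm. Spectral projectors are written $\one[B\le\kappa]$, and $\Pi^\perp=1-\Pi$.

\begin{definition}
An {\em annealing of duration} $T$ is given by a nondecreasing schedule $s:[0,T]\to[0,1]$. The state starts in a ground state of $V(0)$, follows $i\dot\psi=Nh(s(t))\psi$, and is measured in the basis $|x\ra$ at time $T$.
\end{definition}

Pauses and jumps are allowed. The final state depends continuously on the schedule in $L^1$ and our bounds are uniform. In the proofs we may thus take $s$ smooth, with $s(0)=0$ and $s(T)=1$. Using the number $MU$ of violated constraints instead of $NU$ in transverse field annealing only reparametrizes the schedule and rescales time.

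The natural scale of our exponents is
\[
\Lambda=\frac{M}{Kl_{\max}} ,
\]
which equals $N/K^2$ on regular graphs. A number, vector or operator is called \emph{negligible} if its norm is at most $e^{-c\Lambda}$ for large $N$. Here $c>0$ depends only on the fixed parameters of the statement, and not on the instance or on the schedule.

\section{Basic property of the low energy configurations}
\label{sec:low}

Consider a variable of degree three, and two configurations which differ only in this variable and both have $u\le a$. If $j$ of its constraints are violated in the first, then at least $3-j$ are violated in the second. On a random graph of large arity these situations concern fractions of order $a^j$ and $a^{3-j}$ of the variables. This suggests that $X$ has norm of order $a^{3/2}$ on $\{u\le a\}$, far less than $a$. For degree two the same count gives only order $a$.

\begin{theorem}
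\label{thm:low}
For every $\epsilon\in(0,1)$ there are $K_0$, $q_0>0$ and $0<a_2\le a_1<1/2$ with the following property. Let $K\ge K_0$, and let at most $q_0N$ variables have degree two. Then there is $a\in\{a_1,a_2\}$ such that w.h.p., for all locked constraints on the graph and all drivers of any range $J$,
\[
\|Y\|_{\{u\le a\}}\le\epsilon Ja .
\]
\end{theorem}

We use a form of the Schur test. Suppose that positive weights satisfy $w_i(x)w_i(y)\ge1$ whenever $x,y\in S$ differ by a flip of the driver with pivot $i$. Then $2|\psi(x)\psi(y)|\le w_i(x)|\psi(x)|^2+w_i(y)|\psi(y)|^2$. Each variable is a pivot at most $J$ times, so summation gives
\begin{equation}
\|Y\|_S\le J\max_{x\in S}\frac1N\sum_iw_i(x). \label{eq:schur}
\end{equation}

\begin{proof}[of Theorem \ref{thm:low}]
Choose $a_1$ with $e^6(2a_1)^{3/2}\le\epsilon a_1/4$, and put $\chi_0=(\epsilon a_1/4)^2/2$. Choose $a_2\le a_1$ with $e^6(a_2/\chi_0)^{3/2}\le\epsilon a_2/4$, and put $q_0=\epsilon a_2/4$. Call the variables of degree two \emph{exceptional}.

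If each class has at least a fraction $\chi_0$ of the legs, take $a=a_2$ and $\varrho=a_2/\chi_0$. Otherwise take $a=a_1$ and $\varrho=2a_1$, and call the variables of the smaller class exceptional too. By Cauchy--Schwarz and (\ref{eq:deg}), that class has at most $\sqrt{2\chi_0}\,N=\epsilon a_1N/4$ variables. In both cases there are at most $\epsilon aN/2$ exceptional variables, and $e^6\varrho^{3/2}\le\epsilon a/4$. Moreover, a set $\mathcal C$ of at most $aM$ constraints holds at most a fraction $\varrho$ of the legs in the class of any non-exceptional variable.

Let $v_i(\mathcal C)$ count the legs of $i$ that lead to $\mathcal C$. Put $w_i(\mathcal C)=1$ if $i$ is exceptional, and otherwise
\[
w_i(\mathcal C)=\varrho^{\,3/2-3\min(v_i(\mathcal C),\,p_i)/p_i}.
\]
Let $w_i(x)$ and $v_i(x)$ be the values for the set of constraints violated by $x$. Suppose $x$ and $y$ differ by a flip with non-exceptional pivot $i$. At least $p_i$ constraints of $i$ see exactly one variable change. Being locked, each of them is violated by $x$ or by $y$. Hence $v_i(x)+v_i(y)\ge p_i$, and $w_i(x)w_i(y)\ge1$. By (\ref{eq:schur}) it remains to show that $\sum_iw_i(\mathcal C)\le\epsilon aN$ for all $\mathcal C$ with $|\mathcal C|\le aM$.

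Fix $\mathcal C$ and use the independent model. Since $p_i\ge3$, convexity gives $\varrho^{-3/p_i}-1\le(3/p_i)(\varrho^{-1}-1)$. Since $l_i\le2p_i$, a non-exceptional variable has
\[
\mathbb E\,w_i\le\varrho^{3/2}\left[1+\varrho(\varrho^{-3/p_i}-1)\right]^{l_i}
\le\varrho^{3/2}(1+3/p_i)^{2p_i}\le e^6\varrho^{3/2}.
\]
Thus $\mathbb E\sum_iw_i\le3\epsilon aN/4$. Changing the mark of one leg of $i$ changes $w_i$ by at most $C/l_i$, with $C=C(\epsilon)$. The sum of the squares of these bounds over all legs is at most $C^2\sum_i1/l_i\le2C^2N/\overline l$. The bounded differences inequality gives
\[
\mathbb P\Big(\sum_iw_i>\epsilon aN\Big)\le e^{-c\,\overline lN}=e^{-cKM},\qquad c=c(\epsilon)>0 .
\]
There are at most $2^M$ sets $\mathcal C$, so the union bound succeeds once $K\ge2/c$.
\end{proof}

\section{Running time of the annealing}
\label{sec:time}

\begin{theorem}
\label{thm:time}
For every $J$ there are $K_0$ and $q_0,u_0,c>0$ such that the following holds w.h.p.\ if $K\ge K_0$ and at most $q_0N$ variables have degree two. For all locked constraints on the graph, all drivers of range $J$, and all annealings of duration $T\le e^{c\Lambda}$, the output $x$ satisfies
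\[
\mathbb P\big(u(x)\le u_0\big)\le e^{-c\Lambda}.
\]
\end{theorem}

In particular, repeating short runs does not help. We need two general lemmas, one static and one dynamic.

\subsection{Decay inside a barrier}

For a Hermitian matrix $B$ and a real function $f$ on a set $\Omega$ of configurations, let $B_f$ be the matrix on $\Omega$ with entries $B_{xy}\cosh(f(x)-f(y))$.

\begin{lemma}
\label{lem:decay}
Suppose that $B_f\ge2\kappa>0$. Suppose also that $f(x)\le f_0$ whenever $x\in\Omega$ and $B_{xy}\ne0$ for some $y\notin\Omega$. Then
\[
\big\|e^f\,\Pi_\Omega\,\one[B\le\kappa]\big\|\le e^{f_0}\|B\|/\kappa .
\]
\end{lemma}

\begin{proof}
Let $P=\one[B\le\kappa]$ and $Z=e^f\Pi_\Omega P$. Let $D=e^f\Pi_\Omega B\Pi_\Omega e^{-f}$, acting on $\Omega$. The Hermitian part of $D$ is $B_f$, so $\|e^{-\tau D}\|\le e^{-2\kappa\tau}$ for $\tau\ge0$. We have $ZB-DZ=E$, where $E=e^f\Pi_\Omega B\Pi_\Omega^\perp P$ has norm at most $e^{f_0}\|B\|$. Integrating the derivative of $e^{-\tau D}Ze^{\tau B}$ gives $Z=-\int_0^\infty e^{-\tau D}Ee^{\tau B}d\tau$. The claim follows from $\|Pe^{\tau B}\|\le e^{\kappa\tau}$.
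\end{proof}

\subsection{Trapping under a changing Hamiltonian}

Call an operator $C_0$-\emph{local} if it is a sum of terms, each acting on at most $K$ spins, such that the norms of all the terms sum to at most $C_0$, and the norms of the terms acting on any given spin sum to at most $C_0/(K\Lambda)$. Scalars act on no spin. The operator $U$ is $1$-local. If $K\ge J$ then $V$ and $V'$ are $J$-local, because $1/N\le l_{\max}/M$.

\begin{lemma}
\label{lem:trap}
Fix $C_0$ and $\kappa\in(0,1]$. Let $B(r)$ be a continuously differentiable Hermitian family on an interval of length at most one, with $B$ and $B'$ both $C_0$-local. Let a unit vector follow $i\dot\psi=\alpha(t)B(r(t))\psi$ for $0\le t\le T$, where $\alpha$ is real, $|\alpha|\le N$, and $r(t)$ is smooth and nondecreasing. Let $\Pi$ be an orthogonal projector and $P=\one[B\le\kappa]$. Assume, uniformly in $r$, that
\begin{itemize}
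\item[(a)] $(1+NT)\,P[B,\Pi]P$ is negligible;
\item[(b)] $\Pi B'\Pi\le(\kappa/16)\Pi$;
\item[(c)] at $t=0$ we have $\one[B>0]\psi=0$, and $\Pi^\perp\psi$ is negligible.
\end{itemize}
Then $\Pi^\perp\psi(T)$ is negligible.
\end{lemma}

\begin{proof}
\emph{Step 1: the work done on the system.} Expand the $j$-fold commutator of $B$ with $B'$ into terms, as in \cite{AKL}. Before the $j$-th commutator is taken, each term acts on at most $jK$ spins. That commutator therefore multiplies the sum of the norms by at most $2jC_0/\Lambda$. Hence $\|{\rm ad}_B^jB'\|\le C_0\,j!\,(2C_0/\Lambda)^j$, and there is $c_0>0$ such that
\begin{equation}
\|e^{\tau B}B'e^{-\tau B}-B'\|\le\kappa/64\qquad\text{for }|\tau|\le c_0\Lambda. \label{eq:conj}
\end{equation}
Put $y=e^{\lambda B}\psi$, where $0<\lambda\le c_0\Lambda$. Then $\dot y=-i\alpha By+\dot r\int_0^\lambda e^{\tau B}B'e^{-\tau B}y\,d\tau$, so
\begin{equation}
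\frac{d}{dt}\log\|y\|\le\lambda\dot r\left(\frac{\la y|B'|y\ra}{\|y\|^2}+\frac\kappa{64}\right). \label{eq:work}
\end{equation}

\emph{Step 2: no crossing at low energy.} Suppose that $\one[B>\kappa/4]\psi$ is negligible during some time interval, and that $\Pi^\perp\psi$ is negligible at its start. We show that $\Pi^\perp\psi$ is negligible during the whole interval.

Fix a smooth compactly supported function $0\le g\le1$ which equals $1$ on $[-C_0,\kappa/2]$ and $0$ on $[\kappa,\infty)$. Let $G=g(B)$ and $G'=dG/dr$. Since $G=GP$,
\begin{equation}
\Big|\frac d{dt}\la\psi|G\Pi^\perp G|\psi\ra\Big|\le N\|P[B,\Pi]P\|+2\dot r\,\|G'\psi\| . \label{eq:flux}
\end{equation}
The Fourier representation of $g$ shows that $\|G'\|$ is bounded by a constant. Let $P_-=\one[B\le\kappa/4]$ and $P_+=\one[B>\kappa/2]$. In an eigenbasis of $B$, the entries of $G'$ are those of $B'$ multiplied by divided differences of $g$. Therefore
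\[
G'P_-=(G-1)\int_0^\infty e^{-\tau B}P_+B'P_-e^{\tau B}\,d\tau .
\]
By (\ref{eq:conj}), $\|P_+B'P_-\|\le(C_0+1)e^{-c_0\Lambda\kappa/4}$, and $\|G'P_-\|$ is at most $4/\kappa$ times this. So $G'\psi$ is negligible. By (a) and $\int\dot r\,dt\le1$, the time integral of (\ref{eq:flux}) is negligible. The claim follows because $(G-1)\psi$ is negligible.

\emph{Step 3: induction.} Cut the range of $r$ into $n$ equal parts, where $n$ is a constant with $(C_0+1)/n\le\kappa/16$. Put $e_j=j\kappa/(8n)$. We show that after $j$ parts both $\Pi^\perp\psi$ and $\one[B>e_j]\psi$ are negligible. For $j=0$ this is (c).

Assume it for some $j<n$. If $\lambda$ is a sufficiently small constant multiple of $\Lambda$, then $\|y\|\le2e^{\lambda e_j}$ at the start of the next part. Using only $\|B'\|\le C_0$ in (\ref{eq:work}), we get $\|y\|\le2e^{3\lambda\kappa/16}$ throughout this part. So $\one[B>\kappa/4]\psi$ is negligible there, and by Step 2 so is $\Pi^\perp\psi$.

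We now repeat the estimate with a smaller $\lambda$. Let $Q=P\Pi^\perp P$. Then $Q\psi$ and $(1-P)\psi$ are negligible, and so is $[B,Q]$ by (a). Also
\begin{gather*}
\|\Pi^\perp Py\|^2=\la\psi|e^{\lambda B}Qe^{\lambda B}|\psi\ra,\qquad \|y\|\ge e^{-\lambda C_0},\\
\|[e^{\lambda B},Q]\|\le\lambda e^{\lambda C_0}\|[B,Q]\| .
\end{gather*}
It follows that $\Pi^\perp y/\|y\|$ is negligible when the constant $\lambda/\Lambda$ is small enough. By (b), the bracket in (\ref{eq:work}) is then at most $3\kappa/32$. At the end of the part we obtain $\|y\|\le2\exp[\lambda(e_{j+1}-\kappa/(32n))]$, so $\one[B>e_{j+1}]\psi$ is negligible. The exponents have been reduced only a bounded number of times, which completes the proof.
\end{proof}

\subsection{Forward and backward evolution}

We follow the initial state forward in time and a low energy final state backward in time. They meet on opposite sides of a barrier.

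\begin{proposition}
\label{prop:main}
Fix $J\le K$ and $0<b<a\le1$. There is $c=c(J,a,b)>0$ such that, for large $N$, if a driver of range $J$ satisfies
\[
m:=\|Y\|_{\{u\le a\}}\le\frac{a-b}{(200J)^2},
\]
then every annealing of duration $T\le e^{c\Lambda}$ has $\mathbb P(u(x)\le b)\le e^{-c\Lambda}$.
\end{proposition}

\begin{proof}
Put $d=(a-b)/5$, $\kappa=d/4$ and $s_*=1/(4J+2)\ge1/(6J)$. On the two stages of the annealing define
\begin{equation}
B(s)=\begin{cases}h(s)+1-(2J+1)s,& 0\le s\le s_*,\\ h(s)/s-b,& s_*\le s\le1.\end{cases}\label{eq:B}
\end{equation}
Each stage is a separate family, local with a constant depending on $J$. Let
\[
\Omega=\{b+d\le u\le a\},\qquad I=\{b+2d\le u\le b+4d\},\qquad W=\{u\le b+3d\},
\]
and let $f=(\Lambda/J)\min(u-b-d,\,a-u)$ on $\Omega$. A flip of the driver changes $u$ by at most $J/\Lambda$. Hence it changes $f$ by at most one, and we may take $f_0=1$. Since $\cosh1<2$, we have $\|V_f\|\le2m$. Thus $B_f\ge1/2-2m\ge2\kappa$ in the first stage, and $B_f\ge d-12Jm\ge2\kappa$ in the second. On $I$ we have $f\ge d\Lambda/J$, so Lemma~\ref{lem:decay} gives
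\begin{equation}
\|\Pi_I\one[B(s)\le\kappa]\|^2\le\beta:=e^{-d\Lambda/J} \label{eq:beta}
\end{equation}
for large $N$. A flip leaving $W$ has both ends in $I$, so $[B,\Pi_W]=\Pi_I[B,\Pi_W]\Pi_I$. Hypothesis (a) of Lemma~\ref{lem:trap} therefore holds for $\Pi_W$ and for $\Pi_W^\perp$ when $T\le\beta^{-1/2}$.

If $\psi$ is a ground state of $h(s)$, with eigenvalue $e(s)$, then
\begin{equation}
\la\Pi_W\psi|(h-e)|\Pi_W\psi\ra=-\la\Pi_W\psi|h|\Pi_W^\perp\psi\ra\le J\|\Pi_I\psi\|^2 . \label{eq:cut}
\end{equation}
At $s=0$ we have $e\le-1$. The left side is then at least $(1-m)\|\Pi_W\psi\|^2$, and the right side is at most $J\beta$. So the initial state is negligible on $W$.

In the first stage $B'\le0$, because $\|h'\|\le2J+1$. Scalars in the Hamiltonian only change a global phase. Lemma~\ref{lem:trap} with $r=s$ and $\Pi=\Pi_W^\perp$ shows that $\Pi_W\psi(t_*)$ is negligible, where $s(t_*)=s_*$.

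Now let $\phi(T)$ be any unit vector supported on $\{u\le b\}$, and let $\phi(t)$ solve the same Schr\"odinger equation. We run time backward from $T$ to $t_*$, with $r=1-s$, $\alpha=-Ns$ and $\Pi=\Pi_W$. Hypothesis (c) holds since $B(1)=U-b$. The derivative $dB/ds=-V/s^2+(1-s)V'/s$ involves only the driver. Its restriction to $W$ has norm at most $72J^2m\le\kappa/16$, which gives (b). Hence $\Pi_W^\perp\phi(t_*)$ is negligible, and so is
\begin{equation}
|\la\phi(T)|\psi(T)\ra|=|\la\phi(t_*)|\psi(t_*)\ra|\le\|\Pi_W\psi(t_*)\|+\|\Pi_W^\perp\phi(t_*)\| . \label{eq:meet}
\end{equation}
The supremum of the left side over $\phi(T)$ is $\mathbb P(u(x)\le b)^{1/2}$.
\end{proof}

\begin{proof}[of Theorem \ref{thm:time}]
Apply Theorem~\ref{thm:low} with $\epsilon=1/[2J(200J)^2]$, and enlarge $K_0$ so that $K_0\ge J$. Proposition~\ref{prop:main} with $b=a/2$ gives the result for $u_0=a_2/2$.
\end{proof}

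\section{The first order transition}
\label{sec:gap}

The gap is the difference between the two lowest eigenvalues of $Nh(s)$, counted with multiplicity.

\begin{theorem}
\label{thm:gap}
Under the assumptions of Theorem~\ref{thm:time}, there is $c=c(J)>0$ such that w.h.p.\ the following holds for all satisfiable choices of locked constraints.
\begin{itemize}
\item[(a)] For every driver of range $J$ the gap is at most $e^{-c\Lambda}$ at some $s_c\le1-c$.
\item[(b)] For the transverse field there are, in addition, levels $u_\pm$ with $u_+-u_-\ge c$ and the following property. A measurement of the ground state gives $u>u_+$ if $s<s_c-e^{-c\Lambda}$, and gives $u<u_-$ if $s_c+e^{-c\Lambda}<s<1$, in each case with probability at least $1-e^{-c\Lambda}$.
\end{itemize}
\end{theorem}

For the transverse field the ground state energy density obeys $e+(1-s)e'=\la U\ra$. Part (b) thus says that $e'$ jumps at $s_c$, as anticipated in \cite{ZK}.

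\begin{proof}
We keep the notation of Proposition~\ref{prop:main}, with $b=a/2$. We have $e(s)\le-1+(2J+1)s$. Taking a solution as a trial state also gives $e(s)\le0$. So every ground state $\psi_s$ lies in the subspace $B(s)\le0$, and $\|\Pi_I\psi_s\|^2\le\beta$.

Let $p(s)=\|\Pi_W\psi_s\|^2$. We know that $p(0)$ is negligible. From $e\le0$ we get $\la U\ra\le J(1-s)/s$. By Markov's inequality, $p(s_1)\ge2/3$ at the point where $J(1-s_1)/s_1=b/3$. If the ground state is degenerate somewhere in $[0,s_1]$, then (a) holds. Otherwise $p$ is continuous, and $p(s_c)=1/2$ for some $s_c<s_1$. The unit vector $(2\Pi_W-1)\psi_{s_c}$ is then orthogonal to $\psi_{s_c}$. By (\ref{eq:cut}) its mean value of $h-e$ is at most $4J\beta$. Hence the gap is at most $4JN\beta$.

For (b), the ground state is unique for $s<1$ by the Perron--Frobenius theorem. Let $u_-=b+2d$ and $u_+=b+4d$. Suppose that $s<s'$, $p(s)\ge\sqrt\beta$ and $1-p(s')\ge\sqrt\beta$. Let $v$ and $v'$ be the normalizations of $\Pi_W\psi_s$ and $\Pi_W^\perp\psi_{s'}$. Inequality (\ref{eq:cut}) also holds for the complement of $W$, so
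\[
\la h(s)\ra_v\le\la h(s)\ra_{v'}+\sqrt\beta,\qquad \la h(s')\ra_{v'}\le\la h(s')\ra_v+\sqrt\beta .
\]
Multiply these by $1-s'$ and $1-s$ respectively and add. The field cancels, leaving
\[
(s'-s)\big(\la U\ra_{v'}-\la U\ra_v\big)\le2\sqrt\beta .
\]
Both $v$ and $v'$ have weight at most $\sqrt\beta$ on $I$, so the second factor is at least $2d-2\sqrt\beta$. Thus $s'-s$ is negligible. Take first $s'=s_c$ and then $s=s_c$. Outside a negligible neighborhood of $s_c$ we find $p<\sqrt\beta$ on the left and $1-p<\sqrt\beta$ on the right. Together with $\|\Pi_I\psi_s\|^2\le\beta$ this proves (b).
\end{proof}

If the constraints are invariant under the exchange of $0$ and $1$, then so is $W$. For the transverse field our trial vector is then symmetric. The small gap thus occurs within the symmetric sector, where the dynamics takes place.

\section{Single solution instances}
\label{sec:sin}

In this section the driver is the transverse field and all variables have a fixed degree $L$. An $R$-in-$K$ constraint requires exactly $R$ ones, and by symmetry we take $1\le R\le K/2$. In the planted ensemble a fraction $\chi=R/K$ of the variables is occupied, and every constraint has $R$ legs in the occupied class. The single solution instances of \cite{ZK} are those with $L$ above
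\[
l_s=\frac{KH(\chi)}{KH(\chi)-\log\binom KR}.
\]
Our proofs do not rely on the uniqueness of the solution.

\begin{theorem}
\label{thm:grover}
For every $\epsilon\in(0,1/2)$ there is $K_0$ such that the following holds w.h.p.\ for planted regular $R$-in-$K$ SAT with $K\ge K_0$ and $L\ge l_s$. Every transverse field annealing of duration $T\le2^{(1/2-\epsilon)N}$ finds a solution with probability at most $e^{-cN}$, where $c=c(\epsilon,K)>0$. The gap is at most $2^{-(1/2-\epsilon)N}$ at some $s\le1-c$.
\end{theorem}

\begin{theorem}
\label{thm:guess}
For every $\epsilon\in(0,1/2)$ there is $K_0$ such that, for $K\ge K_0$ and some $c=c(\epsilon,K)>0$, the following holds w.h.p. With probability at least $1-e^{-cN}$, the output of any transverse field annealing of duration $T\le e^{cN}$ has
\begin{itemize}
\item[(a)] $u(x)>1-\epsilon$, for planted regular $R$-in-$K$ SAT with $L\ge l_s$;
\item[(b)] $u(x)>1/2-\epsilon$, for any locked constraints on a random regular graph with $L\ge K_0$.
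\end{itemize}
\end{theorem}

We first estimate $l_s$. The standard bound $\binom KR\ge e^{KH(\chi)}/\sqrt{8R}$ gives
\begin{equation}
l_s\ge 2KH(\chi)/\log(8R). \label{eq:ls}
\end{equation}
The number $t=KH(\chi)$ is at least $\log K$ and at least $R\log2$. So $l_s\ge2t/\log(16t)$, which diverges with $K$ uniformly in $R$.

\subsection{Three estimates}

\begin{lemma}
\label{lem:wide}
Fix $\eta\in(0,1/2)$ and $m>0$. If $K$ and $L$ are large enough, then w.h.p.\ $\|X\|_{\{u\le1-\eta\}}\le m$ in planted $R$-in-$K$ SAT, and $\|X\|_{\{u\le1/2-\eta\}}\le m$ for all locked constraints on a random regular graph.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. Call $i$ \emph{atypical} for a set $\mathcal C$ of constraints if $\big|v_i(\mathcal C)/L-|\mathcal C|/M\big|>\delta$. We claim that w.h.p.\ no set has more than $\delta N$ atypical variables. Otherwise at least $\delta N/2$ variables deviate in the same direction. In both ensembles $\mathcal C$ holds a fraction $|\mathcal C|/M$ of the legs of each class. For a given $\mathcal C$, set of variables and direction, Hoeffding's inequality bounds the probability in the independent model by $e^{-\delta^3LN}$. There are at most $2^{N+M+1}$ choices, and $N+M=LN(1/L+1/K)$. This proves the claim.

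Consider $R$-in-$K$ SAT. Let $\mathcal C_j(x)$ be the set of constraints with exactly $j$ ones, let $\nu_j(x)=|\mathcal C_j(x)|/M$, and let $n=\lceil2/\eta\rceil$. Call $i$ \emph{bad} for $x$ if it is atypical for one of $\mathcal C_R(x),\dots,\mathcal C_{R+n}(x)$. At most $\delta'N$ variables are bad, where $\delta'=(n+1)\delta<1$.

Let $u(x)\le1-\eta$, and let $y$ be obtained by changing $x_i$ from $0$ to $1$. Suppose $i$ is bad for neither $x$ nor $y$. The constraints of $i$ in $\mathcal C_j(x)$ are exactly its constraints in $\mathcal C_{j+1}(y)$. Also $|\nu_{j+1}(x)-\nu_{j+1}(y)|\le K/N\le\delta$. Therefore $\nu_{j+1}(x)\ge\nu_j(x)-3\delta$ for $R\le j<R+n$. Since $\nu_R(x)\ge\eta$, all $n+1$ of these fractions are at least $\eta/2$ if $\delta\le\eta/(6n)$. Their sum then exceeds one, a contradiction.

So along every edge of the cube inside $\{u\le1-\eta\}$, the flipped variable is bad at one end at least. Give weight $1/\sqrt{\delta'}$ to bad variables and $\sqrt{\delta'}$ to the others. Then (\ref{eq:schur}) bounds the norm by $2\sqrt{\delta'}$, which is at most $m$ for small $\delta$.

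For general locked constraints, $v_i(x)+v_i(y)\ge L$. If $u(x),u(y)\le1/2-\eta$ and $\delta<\eta$, then $i$ is atypical for the violated set of $x$ or of $y$. The same weights apply.
\end{proof}

\begin{proof}[of Theorem \ref{thm:guess}]
Use Lemma~\ref{lem:wide} with $\eta=\epsilon/2$. Apply Proposition~\ref{prop:main} with $a=1-\eta$ in case (a) and $a=1/2-\eta$ in case (b), and with $b=a-\eta$.
\end{proof}

\begin{lemma}
\label{lem:few}
For every $\theta>0$ there is $u_1>0$ such that, for $K$ large enough and $L\ge l_s$, planted $R$-in-$K$ SAT has w.h.p.\ at most $e^{\theta N}$ configurations with $u\le u_1$.
\end{lemma}

\begin{proof}
Choose $u_1<1/2$ with $H(u_1)+2u_1\le\theta/2$. We omit factors polynomial in $N$. By regularity, a configuration with $u\le u_1$ has a density of ones within $u_1$ of $\chi$. This leaves $e^{N[H(\chi)+H(u_1)]}$ candidates. Sort them by their densities $z_1$ and $z_0$ of ones on the occupied and the empty variables. Those with $\chi H(z_1)+(1-\chi)H(z_0)\le\theta/2$ number at most $e^{\theta N/2}$.

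Fix any other candidate. In the independent model the numbers of ones in different constraints are independent, with law ${\rm Bin}(R,z_1)+{\rm Bin}(K-R,z_0)$. By $H(z)\le2\sqrt{z(1-z)}$ and Jensen's inequality, their variance is at least $\theta^2K/16$. A sum of independent bits with variance $\sigma^2$ has no atom larger than $1/\sigma$, by Fourier inversion. For large $K$ the probability that $u\le u_1$ is therefore at most
\[
2^M\Big(\frac4{\theta\sqrt K}\Big)^{(1-u_1)M}\le(8K)^{-(1-2u_1)M/2}\le e^{-(1-2u_1)H(\chi)N}.
\]
The last step uses $M=LN/K$ and (\ref{eq:ls}). The expected number of such candidates with $u\le u_1$ is at most $e^{\theta N/2}$, and Markov's inequality concludes.
\end{proof}

The third estimate is the Faber--Krahn inequality on the cube \cite{FT,Sam}, whose short proof we recall. Put $\gamma(p)=2\sqrt{p(1-p)}$.

\begin{lemma}
\label{lem:fk}
If $|S|\le e^{NH(p)}$ with $p\le1/2$, then $\|X\|_S\le\gamma(p)$.
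\end{lemma}

\begin{proof}
Define $\varphi$ on $[0,1]$ by $\varphi(\gamma(z))=H(z)$. It is increasing and convex, since $\varphi'(1/\cosh y)=y/\sinh y$. Let $\psi\ge0$ be a unit vector supported on $S$, and draw $x$ from $\psi^2$. Then $\la\sigma^x_i\ra=\mathbb E\gamma(z_i)$, where $z_i$ is the probability of $x_i=1$ given the other variables. So $N\varphi(\la X\ra)\le\sum_i\mathbb EH(z_i)$. By the chain rule this sum is at most the entropy of $x$, hence at most $\log|S|$.
\end{proof}

\subsection{The tunneling exponent}

\begin{proof}[of Theorem \ref{thm:grover}]
We first fix the constants. Choose $\zeta\in(0,1/6)$ with $H(3\zeta)\le\epsilon\log2$, and put $r_1=1/2-3\zeta$. Define
\[
\theta=\log2-H(1/2-\zeta)>0,\qquad
\zeta'=1-\max_{0\le r\le r_1}\frac{\gamma(r+2\zeta)}{\gamma(r+3\zeta)}>0 .
\]
Take $u_1$ from Lemma~\ref{lem:few}. Put $\kappa=\min(u_1,\zeta')/8$, $\eta=\kappa/64$ and $m=\kappa\gamma(3\zeta)/32$. Take $K$ so large that Lemmas~\ref{lem:wide} and~\ref{lem:few} apply.

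Let $N\rho(x)$ be the Hamming distance from $x$ to the nonempty set $\{u\le u_1\}$. For $r\le1/2-\zeta$ the set $\{\rho\le r\}$ has size at most $e^{N[\theta+H(r)]}\le e^{NH(r+\zeta)}$, by concavity of $H$. Lemma~\ref{lem:fk} gives
\begin{equation}
\|X\|_{\{\rho\le r\}}\le\gamma(r+\zeta). \label{eq:ball}
\end{equation}
Let $k(r)=H'(r+3\zeta)/2$. This function is decreasing, and $\cosh k(r)=1/\gamma(r+3\zeta)$. On $\Omega=\{0<\rho\le r_1\}$ define
\[
f(x)=N\min\Big(\int_0^{\rho(x)}k(r)\,dr,\ \int_{\rho(x)}^{r_1}k(r)\,dr\Big).
\]
At the boundary of $\Omega$ we have $f\le k(0)$. The two integrals are equal at some $\rho=r_*\in(0,r_1)$, where $f=N[\log2-H(3\zeta)]/4\ge N(1-\epsilon)(\log2)/4$.

We claim that $\|X_f\|\le1-\zeta'+O(1/N)$. Cut the range of $\rho$ into intervals of length $\zeta$, with a uniformly random offset, and delete the entries of $X_f$ between different intervals. Each remaining block lies in $\{r\le\rho\le r+\zeta\}$ for some $r\in[0,r_1]$. By (\ref{eq:ball}) its norm is at most $\gamma(r+2\zeta)\cosh k(r)\le1-\zeta'$. An entry is deleted with probability at most $1/(\zeta N)$. So the average of these block matrices differs from $X_f$ by $O(1/N)$ in norm, which proves the claim.

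Now split $X=X^{\rm hi}+X^{\rm lo}$, where $X^{\rm hi}$ keeps the edges with both ends in $\{u>1-2\eta\}$. For large $N$ all the other edges lie inside $\{u\le1-\eta\}$. Hence $\|X^{\rm lo}\|\le m$ and $\|X_f^{\rm lo}\|\le m/\gamma(3\zeta)=\kappa/32$. Since $u>u_1$ on $\Omega$, we obtain
\begin{align}
U-X_f&\ge\min\big(u_1,\ \zeta'-2\eta-O(1/N)\big)-\kappa/32\ge4\kappa &&\text{on }\Omega, \label{eq:bar}\\
U+X&\ge-2\eta-m\ge-\kappa/16 &&\text{everywhere.} \label{eq:glob}
\end{align}

In place of (\ref{eq:B}) take $B(s)=h(s)-\min(0,2s-1)$, that is,
\[
B(s)=\begin{cases}s(U-X)+(1-2s)(1-X),&s\le1/2,\\ (1-s)(U-X)+(2s-1)U,&s\ge1/2.\end{cases}
\]
On $\Omega$ each of $U-X_f$, $1-X_f$ and $U$ is at least $4\kappa$, so $B_f\ge2\kappa$. Let $W=\{\rho\le r_*\}$, and let $I$ be the set of endpoints of the edges leaving $W$. Lemma~\ref{lem:decay} gives, for all $s$,
\[
\|\Pi_I\one[B(s)\le\kappa]\|^2\le\beta:=C(\epsilon)\,2^{-(1-\epsilon)N/2}.
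\]
Hypothesis (a) of Lemma~\ref{lem:trap} thus holds for $T\le2^{(1/2-\epsilon)N}$.

For $s\le1/2$ we have $B'=U+X-2\le0$. The initial state is the uniform superposition. It is annihilated by $B(0)$, and its weight on $W$ is at most $2^{-N}e^{NH(r_*+\zeta)}$, which is exponentially small. By Lemma~\ref{lem:trap} it is still negligible on $W$ when $s=1/2$. For $s\ge1/2$ we run time backward from a state supported on the solutions. Here $dB/d(1-s)=-(U+X)\le\kappa/16$ by (\ref{eq:glob}). So this state is negligible outside $W$ when $s=1/2$. Inequality (\ref{eq:meet}) now bounds the success probability.

Finally, the solutions and the uniform superposition are trial states which show that the ground state lies in $B(s)\le0$. Its weight on $W$ is exponentially small at $s=0$, and at least $2/3$ when $(1-s)/s=u_1/3$. As in the proof of Theorem~\ref{thm:gap}(a), the gap is at most $4N\beta$ somewhere in between.
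\end{proof}

\section{Conclusions and perspectives}
\label{sec:con}

For large arity, the conjecture of \cite{ZK} holds on regular graphs throughout the hard region, and the mechanism is the predicted first order transition. For truncated Poisson degrees of large enough mean our exponent loses a logarithmic factor. The proof of Theorem~\ref{thm:time} uses neither the number of solutions nor any glassy structure. It needs only that the constraints are locked and that nearly all variables have degree at least three in a sufficiently random graph. This is why annealing remains slow above $l_l$, where belief propagation is predicted to succeed, and on XORSAT, which Gaussian elimination solves.

The main case left open is small arity, in particular the problems simulated in \cite{HY}. Our estimate of the field is too crude there. It would also be interesting to know whether some schedule attains the exponent $1/2$ of Theorem~\ref{thm:grover}, since we prove only the lower bound.

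Several variants of the algorithm are outside our assumptions. They include schedules that sweep back and forth, coupling to a bath, and costs that depend on how badly a constraint is violated. The first two let the system exchange more energy than a single sweep allows, so they would call for a different argument.

\end{document}
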